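# Which Price Effects Can Short-Sale Bans Have in a Mean–Variance Market with Heterogeneous Beliefs?

Claude

*Autonomous unpublished manuscript*

We ask which price changes can be caused by short-sale bans in a capital asset pricing model whose investors disagree about means and covariances. Let the $j$th column of a $J\times J$ matrix $D$ be the change in equilibrium prices when short sales of asset $j$ alone are banned. We show that a matrix without zero columns arises in this way if and only if $D\Gamma+\Gamma D^\intercal$ has a positive eigenvalue for every nonzero nonnegative diagonal matrix $\Gamma$. Three investors always suffice. For $J\ge3$, the infimum of the relative disagreement about covariances needed to produce such a matrix is either zero or at least $\sin(\pi/J)$, and this bound is sharp. When any set of assets may be banned, the prices of $J-1$ assets can be arbitrary functions of that set. This holds under arbitrarily small disagreement about covariances, provided that exponentially many investors and nearly singular covariance matrices are allowed.

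*Keywords*: Equilibrium pricing; short-sale bans; heterogeneous beliefs; diagonal stability; testable restrictions.

## 1. Introduction

A ban on short sales keeps pessimists out of the market. With a single risky asset, this raises the price whenever the ban binds (Miller, 1977). Jarrow (1980) showed that the conclusion survives in a mean–variance market with many assets if investors agree on covariances, and that otherwise a price may move in either direction. Tong *et al.* (2017) extended Jarrow's model so that each asset has its own trading restriction, and gave an algorithm for computing the equilibrium. In their examples, too, a ban raises some prices and lowers others.

These findings leave open whether the model predicts anything about the effect of a ban. The asset-by-asset formulation of Tong *et al.* (2017) makes the question precise. A regulator chooses a list of assets that cannot be sold short, as many regulators did in 2008 (Beber and Pagano, 2013). Each list leads to a price vector. Which families of price vectors can come from one market?

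Much of the later theory identifies further mechanisms that can overturn Miller's conclusion. These include asymmetric information (Bai *et al.*, 2006; Della Corte *et al.*, 2026) and dynamic trading (Gallmeyer and Hollifield, 2008; Nutz and Scheinkman, 2020). Our question is closer to the study of arbitrary excess demand functions (Debreu, 1974; Bottazzi *et al.*, 1998) and of testable restrictions on equilibria (Brown and Matzkin, 1996). In those papers, prices or endowments vary and the trading rules stay fixed.

The nearest analogue that we know concerns Edgeworth's paradox, in which a tax on one good lowers prices (Hotelling, 1932). Armstrong and Vickers (2023) characterize the cost pass-through matrices of a multiproduct monopolist and show that they are similar to positive definite matrices. A ban differs from a tax because its shadow cost varies across investors. The resulting class of matrices is larger, and its members can have negative eigenvalues. We know of no earlier characterization of this class.

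We obtain three main results. First, we characterize the matrices of price changes produced by banning one asset at a time. The condition is a semidefinite feasibility problem that involves prices only. For one asset it is Miller's theorem. For two assets with nonzero cross effects, it says that both bans can lower their own prices exactly when the product of the cross effects exceeds the product of the own effects.

Second, we determine how much disagreement about covariances a given matrix requires. With $J\ge3$ assets, the possible values of the infimum are exactly $0$ and the numbers in $[\sin(\pi/J),1)$. For a given consensus covariance matrix, we also find the sharp level of disagreement above which a ban can lower the price of the banned asset.

Third, we show that every restriction must involve all $J$ prices. Any $J-1$ prices can be prescribed freely on all $2^J$ lists, with arbitrarily small disagreement, if the number of investors and the consensus covariance may be chosen freely. With unrestricted disagreement, all $J$ prices can be prescribed, as long as one asset's price rises whenever that asset is added to the list and changes whenever another is added.

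Section 2 sets up the model. Single-asset bans are characterized in Sec. 3, and Sec. 4 studies the disagreement that they require. Section 5 treats arbitrary lists. Examples are given in Sec. 6, and Sec. 7 concludes.

## 2. The Model

There are finitely many investors, $J$ risky assets indexed by $[J]=\{1,\ldots,J\}$, and a riskfree asset whose price and payoff are normalized to one. The supply $s\in\mathbb R^J$ has positive entries and is fixed throughout. Investor $k$ has expected payoffs $\mu^k\in\mathbb R^J$, a positive definite covariance matrix $\Sigma^k$, and risk aversion $\alpha^k>0$.

A *list* is a set $S\subseteq[J]$ of assets that may not be sold short. At prices $P$, investor $k$ solves

$$\max_x\ (\mu^k-P)^\intercal x-\frac{\alpha^k}{2}x^\intercal\Sigma^kx\qquad\text{subject to } x_j\ge0,\quad j\in S.$$

We write $e_j$ for the unit vectors, $\mathbf 1$ for the vector of ones, $S+j$ for $S\cup\{j\}$, and $\preceq$ for the semidefinite order on symmetric matrices.

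It is convenient to describe an investor by the pair $(v,H)$, where $H=(\alpha\Sigma)^{-1}$ is the *tolerance matrix* and $v=H\mu$. The demand $x=x_S(P;v,H)$ and its multiplier $\lambda$ are the unique solution of

$$x=v+H(\lambda-P),\qquad \lambda_j=0\ \ (j\notin S),\qquad x_j\ge0,\ \lambda_j\ge0,\ x_j\lambda_j=0\ \ (j\in S).\tag{1}$$

Demand is continuous in $P$. For a number $c>0$ and a positive diagonal matrix $Z$, (1) gives

$$\begin{aligned}x_S(P;cv,cH)&=c\,x_S(P;v,H),\\ x_S(P;v,cH)&=x_S(cP;v,H),\\ x_S(P;Zv,ZHZ)&=Z\,x_S(ZP;v,H).\end{aligned}\tag{2}$$

For each list there is a unique price vector $P_S$ at which demands sum to $s$. The argument is that of Tong *et al.* (2017, Theorems 4.1 and 4.2). Conditions (1) and market clearing are the optimality conditions of a feasible, strictly concave quadratic program, so an equilibrium exists and its allocation is unique. Each asset has a holder, whose multiplier for that asset vanishes, and this determines its price.

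Adding one vector to every $\mu^k$ adds it to every $P_S$. Prices and expected payoffs can therefore be made positive without changing any price difference.

**Definition 2.1.** The *price table* of a market is the family $(P_S)_{S\subseteq[J]}$. Its *impact matrix* is the matrix $D$ with columns $d_j=P_{\{j\}}-P_\emptyset$.

Let $T=\sum_kH^k$. Up to scale, $T^{-1}$ is the consensus covariance matrix of Lintner (1969), and we call $T$ the *consensus*.

**Definition 2.2.** The *disagreement* of a market is the least $\delta$ for which there are numbers $c_k>0$ with

$$(1-\delta)T\preceq c_kH^k\preceq(1+\delta)T\quad\text{for all }k.$$

Thus $\delta=\max_k(\kappa_k-1)/(\kappa_k+1)<1$, where $\kappa_k$ is the ratio of the largest to the smallest eigenvalue of $T^{-1}H^k$. Equivalently, after rescaling by a personal constant, each investor's variance for every portfolio is within a fraction $\delta$ of the consensus variance. Disagreement about means does not enter $\delta$.

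Summing (1) over investors, once for $S$ and once for $\emptyset$, gives the identity behind Jarrow's analysis:

$$T(P_S-P_\emptyset)=\sum_kH^k\lambda^k(S).\tag{3}$$

If $\delta=0$, it shows that $P_S-P_\emptyset$ is nonnegative and vanishes outside $S$.

All our constructions end with the following step.

**Lemma 2.1.** *Let vectors $P_S$ be given for $S$ in a family of lists. Suppose that there are investors $(v^k,H^k)$, a vector $c$ and a matrix $H^0\succ0$ such that*

$$\sum_kx_S(P_S;v^k,H^k)=c+H^0P_S$$

*throughout the family. Then, for small $\eta>0$, the investors $(\eta v^k,\eta H^k)$ and the additional investor $(s-\eta c,\eta H^0)$ form a market with these equilibrium prices.*

**Proof.** For small $\eta$, all the vectors $s-\eta(c+H^0P_S)$ are positive. By (1), they are the demands of the additional investor. By (2), the market clears. □

## 3. Single-Asset Bans

For a real $J\times J$ matrix $D$ with columns $d_j$, put $N=\{j:d_j\ne0\}$. Given $T\succ0$ and $j\in N$, let $\theta_j\in[0,\pi]$ be the angle between $e_j$ and $d_j$ in the inner product $\langle a,b\rangle_T=a^\intercal Tb$.

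We first show that any nonnegative multipliers in (3) can be implemented.

**Lemma 3.1.** *Suppose that $T,H^1,\ldots,H^n\succ0$ and that*

$$Td_j=\sum_{k=1}^n\ell_{kj}H^ke_j\quad\text{for all }j,\qquad\text{with }\ell_{kj}\ge0.$$

*Then, for every small $\varepsilon>0$, $D$ is the impact matrix of a market with $n+1$ investors. Up to a common factor, their tolerance matrices are $\varepsilon H^1,\ldots,\varepsilon H^n$ and $H^0=T-\varepsilon\sum_{k=1}^nH^k$.*

**Proof.** Set $P_\emptyset=0$ and $P_{\{j\}}=d_j$, and define $v^k_j=\varepsilon(H^kd_j)_j-\ell_{kj}H^k_{jj}$. The investor $(v^k,\varepsilon H^k)$ demands $v^k$ under the empty list. Under $\{j\}$ the demand is

$$v^k-\varepsilon H^kd_j+\ell_{kj}H^ke_j,$$

because this vector has $j$th coordinate zero and satisfies (1) with $\lambda=\ell_{kj}e_j/\varepsilon$. For each of these lists, total demand is therefore $\sum_kv^k+H^0P_S$. Since $H^0\succ0$ for small $\varepsilon$, Lemma 2.1 applies. □

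The next theorem describes the impact matrices compatible with a given consensus and a given bound on disagreement. Its necessity part is the geometric form of Kantorovich's inequality (cf. Gustafson, 1968).

**Theorem 3.1.** *In every market, $\theta_j\le\arcsin\delta$ for all $j\in N$. Conversely, let $D$ be a real matrix, $T\succ0$ and $0<\bar\delta\le1$. If $\theta_j<\arcsin\bar\delta$ for all $j\in N$, then $D$ is the impact matrix of a market with consensus proportional to $T$ and disagreement less than $\bar\delta$.*

**Proof.** The operator $c_kT^{-1}H^k-I$ is self-adjoint for $\langle\cdot,\cdot\rangle_T$ and has norm at most $\delta$. Hence each vector $c_kT^{-1}H^ke_j$ lies in the ball with center $e_j$ and radius $\delta\|e_j\|_T$. By (3), a nonzero $d_j$ is a positive multiple of a convex combination of these vectors. Every point of the ball makes an angle of at most $\arcsin\delta$ with $e_j$.

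For the converse, fix $j\in N$. The $T$-orthogonal projection of $e_j$ on the line through $d_j$ is $r_jd_j$ with $r_j>0$, and $\|r_jd_j-e_j\|_T=\sin\theta_j\,\|e_j\|_T$. So there is a $T$-self-adjoint isometry $Q_j$, either a reflection or the identity, with

$$r_jd_j-e_j=\sin\theta_j\,Q_je_j.$$

The matrix $H^j=T(I+\sin\theta_j\,Q_j)$ is symmetric and satisfies

$$(1-\sin\theta_j)T\preceq H^j\preceq(1+\sin\theta_j)T,\qquad Td_j=r_j^{-1}H^je_j.$$

Apply Lemma 3.1 to the matrices $H^j$, $j\in N$. The resulting consensus is proportional to $T$. Since $H^0\to T$ as $\varepsilon\to0$, the disagreement is below $\bar\delta$ for small $\varepsilon$. □

We now eliminate the beliefs altogether. The equivalence of (c) and (d) below is a theorem of the alternative of the kind that Barker *et al.* (1978) used for Lyapunov diagonal stability.

**Theorem 3.2.** *For a real $J\times J$ matrix $D$, the following are equivalent.*

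(a) *$D$ is the impact matrix of some market.*

(b) *$D$ is the impact matrix of a market with three investors.*

(c) *There is $T\succ0$ with $(TD)_{jj}>0$ for all $j\in N$.*

(d) *Every nonnegative diagonal matrix $\Gamma$ with $D\Gamma+\Gamma D^\intercal\preceq0$ satisfies $D\Gamma=0$.*

*For every $J\ge2$, some impact matrices cannot be produced by fewer than three investors.*

**Proof.** Clearly (b) implies (a), and (a) implies (c) by Theorem 3.1. For $\Gamma=\operatorname{diag}(\gamma_j)$ and symmetric $T$,

$$\operatorname{tr}\big(T(D\Gamma+\Gamma D^\intercal)\big)=2\sum_{j\in N}\gamma_j(TD)_{jj}.\tag{4}$$

This shows that (c) implies (d).

If (c) fails, the convex cone $\{((TD)_{jj})_{j\in N}:T\succ0\}$ misses the open positive orthant. Separation gives a nonzero $\gamma\ge0$, supported in $N$, for which (4) is nonpositive for every $T\succ0$. Then $D\Gamma+\Gamma D^\intercal\preceq0$ and $D\Gamma\ne0$, so (d) fails.

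We next show that (c) implies (b). Let $B$ be the matrix $TD$ with each column $j\notin N$ replaced by $e_j$. Its diagonal is positive. Fix $\rho\in(0,1)$ and set $U_{jj}=L_{jj}=B_{jj}/2$. For $i<j$, with $q=\rho^{j-i}$, set

$$U_{ij}=\frac{B_{ij}-qB_{ji}}{1-q^2},\qquad U_{ji}=qU_{ij},\qquad L_{ji}=\frac{B_{ji}-qB_{ij}}{1-q^2},\qquad L_{ij}=qL_{ji}.$$

Then $U+L=B$. With $Z=\operatorname{diag}(\rho,\ldots,\rho^J)$, the matrices $H^1=UZ$ and $H^2=LZ^{-1}$ are symmetric.

For $i<j$, the $(i,j)$ entries of $Z^{-1/2}H^1Z^{-1/2}$ and $Z^{1/2}H^2Z^{1/2}$ are $\sqrt q\,U_{ij}$ and $\sqrt q\,L_{ji}$. Both matrices therefore tend to $\operatorname{diag}(B_{jj}/2)$ as $\rho\to0$, and $H^1,H^2\succ0$ for small $\rho$. Moreover,

$$Td_j=\rho^{-j}H^1e_j+\rho^jH^2e_j,\qquad j\in N.$$

Lemma 3.1, with zero coefficients for $j\notin N$, gives (b).

Finally, let $d_2=e_1-e_2$ and $d_j=e_j$ for $j\ne2$. Condition (c) holds for any $T\succ0$ with $T_{12}>T_{22}$. A market with one investor has $D=0$, so suppose that two investors produce $D$, and put $W=T^{-1}H^1$ for that market. Under each list $\{j\}$, one of the two holds asset $j$ and has multiplier zero. By (3), $d_j$ is a positive multiple of $We_j$ or of $(I-W)e_j$. Thus $W$ is upper triangular, and $W_{22}<0$ or $W_{22}>1$. This is impossible, since $0\prec H^1\prec T$ places all eigenvalues of $W$ in $(0,1)$. □

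For $J=1$, condition (d) reads $D\ge0$, which is Miller's theorem. Its necessity uses only the signs of the multipliers. It therefore remains necessary if bans are replaced by investor-specific quantitative limits on short positions.

We can also say when a ban may lower the price of the banned asset. Define $R_j\ge0$ by

$$R_j^2=1-\frac1{T_{jj}(T^{-1})_{jj}}.$$

This is the coefficient of determination when payoff $j$ is regressed on the other payoffs under the consensus covariance.

**Corollary 3.1.** *If $\delta^2+R_j^2<1$ and $d_j\ne0$, then $D_{jj}>0$. Conversely, if $T\succ0$ and $\bar\delta\in(0,1]$ satisfy $\bar\delta^2+R_j^2>1$, then $D_{jj}<0$ in some market with consensus proportional to $T$ and disagreement less than $\bar\delta$.*

**Proof.** We have $D_{jj}=\langle f,d_j\rangle_T$ with $f=T^{-1}e_j$, and the angle between $f$ and $e_j$ is $\arcsin R_j$. The first hypothesis says that $\arcsin\delta+\arcsin R_j<\pi/2$. By Theorem 3.1, the angle between $f$ and $d_j$ is then acute.

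For the converse, obtain $d_j$ by rotating $e_j$ away from $f$, in their common plane, through an angle strictly between $\pi/2-\arcsin R_j$ and $\arcsin\bar\delta$. Let the other columns be zero and apply Theorem 3.1. □

## 4. The Amount of Disagreement

For an impact matrix $D$, let $\delta^*(D)$ be the infimum of the disagreement over all markets that produce it. This number depends on whether Miller's conclusion holds for some long–short portfolio.

**Definition 4.1.** A vector $t\in\mathbb R^J$ is a *Miller portfolio* for $D$ if $t_j\,(t^\intercal d_j)>0$ for every $j\in N$.

In words, among the bans that move prices, a ban on an asset held long raises the price of the portfolio, and a ban on an asset held short lowers it.

The proof of the next theorem uses the random hyperplane argument of Goemans and Williamson (1995). The extremal matrices are the cyclic feedback matrices known from the secant criterion (Arcak and Sontag, 2006). The angle $\pi/J$ also appears in the eigenvalue bound of Kellogg (1972) for matrices with positive principal minors.

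**Theorem 4.1.** *Let $J\ge2$ and let $D$ be a real $J\times J$ matrix.*

(a) *If $D$ has a Miller portfolio, then $D$ is an impact matrix and $\delta^*(D)=0$.*

(b) *Otherwise, every market with impact matrix $D$ has $\delta\ge\sin(\pi/J)$. For $J=2$ there is no such market.*

(c) *For $J\ge3$, the set of values of $\delta^*$ is exactly $\{0\}\cup[\sin(\pi/J),1)$.*

**Proof.** (a) Let $t$ be a Miller portfolio and take $T=tt^\intercal+\eta I$. As $\eta\downarrow0$,

$$\cos\theta_j\to\frac{t_j\,(t^\intercal d_j)}{|t_j|\,|t^\intercal d_j|}=1,\qquad j\in N.$$

The claim follows from Theorem 3.1.

(b) Let $T$ be the consensus of such a market, let $g$ be a standard Gaussian vector, and put $t=T^{1/2}g$. The numbers $t_j$ and $t^\intercal d_j$ are the inner products of $g$ with two vectors at angle $\theta_j$. By rotational invariance, their product is nonpositive with probability $\theta_j/\pi$. Since there is no Miller portfolio, one of these events always occurs. Hence

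$$\pi\le\sum_{j\in N}\theta_j\le J\arcsin\delta.$$

For $J=2$ this contradicts $\delta<1$.

(c) By (a) and (b), it remains to attain each value in $[\sin(\pi/J),1)$. Define $C$ by $Ce_j=e_{j+1}$ for $j<J$ and $Ce_J=-e_1$. For $0\le a<\cos(\pi/J)$, put

$$D=C-aI,\qquad\psi=\arg(e^{\mathrm i\pi/J}-a).$$

As $a$ varies, $\psi$ covers $[\pi/J,\pi/2)$. We claim that $\delta^*(D)=\sin\psi$.

Let $T$ be $\eta I$ plus the Gram matrix of the plane vectors $e^{\mathrm i\pi j/J}$, $j\in[J]$. Then every $\theta_j$ tends to $\psi$ as $\eta\downarrow0$. By Theorem 3.1, $D$ is an impact matrix and $\delta^*(D)\le\sin\psi$.

Now take any market producing $D$, with consensus $T$, and put $\theta=\arcsin\delta$. Let $u_j=T^{1/2}e_j$ and $u_{J+1}=-u_1$. Let $\varphi_j$ be the Euclidean angle between $u_j$ and $u_{j+1}$, and let $r_j=\|u_{j+1}\|/\|u_j\|$. Then $\prod_jr_j=1$, and the triangle inequality for angles gives $\sum_j\varphi_j\ge\pi$. By Theorem 3.1,

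$$\varphi_j\le\arg(r_je^{\mathrm i\varphi_j}-a)=\theta_j\le\theta,$$

and so $r_j\sin(\theta-\varphi_j)\ge a\sin\theta$. Multiplying these inequalities, and using the arithmetic–geometric mean inequality and the concavity of the sine, we get

$$a\sin\theta\le\Big(\prod_j\sin(\theta-\varphi_j)\Big)^{1/J}\le\sin\Big(\theta-\frac1J\sum_j\varphi_j\Big)\le\sin\Big(\theta-\frac\pi J\Big).$$

This says that $e^{-\mathrm i\theta}(e^{\mathrm i\pi/J}-a)$ has nonpositive imaginary part, that is, $\theta\ge\psi$. □

For irreducible matrices, which include all matrices with nonzero cross effects, the two cases can be distinguished by determinants.

**Corollary 4.1.** *Let $J\ge2$ and let $D$ be irreducible. Then $D$ is an impact matrix with $\delta^*(D)=0$ if and only if $-D$ has a negative principal minor.*

**Proof.** By Theorem 4.1, we must decide when a Miller portfolio exists. Irreducibility gives $N=[J]$. Fiedler and Pták (1966) proved that a real matrix $A$ has no negative principal minor if and only if, for every $t\ne0$, there is a $j$ with $t_j\ne0$ and $t_j(At)_j\ge0$. Take $A=-D^\intercal$. Then $-D$ has a negative principal minor if and only if some $t\ne0$ satisfies $t_j(t^\intercal d_j)>0$ for all $j$ in its support.

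A Miller portfolio is such a vector. Conversely, choose such a vector with maximal support $E$. If $E\ne[J]$, there are $i\in E$ and $j\notin E$ with $D_{ij}\ne0$. Perturb $t_i$ slightly so that $t^\intercal d_j\ne0$, and then give $t_j$ a small value with the sign of $t^\intercal d_j$. This enlarges the support and preserves the strict inequalities, a contradiction. □

In particular, a $2\times2$ matrix with nonzero cross effects is an impact matrix exactly when $D_{11}>0$, $D_{22}>0$ or $\det D<0$.

## 5. Arbitrary Lists

Theorem 3.2 restricts the joint behavior of the $J$ prices. We now show that no restriction remains when one price is left out, even if all $2^J$ lists are observed.

**Theorem 5.1.** *Let $J\ge2$ and $\bar\delta>0$, and let $\bar P_S\in\mathbb R^{J-1}$ be arbitrary for each $S\subseteq[J]$. There is a market with at most $J2^J$ investors and disagreement less than $\bar\delta$ in which the first $J-1$ prices under each list $S$ are $\bar P_S$.*

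**Proof.** *Step 1: Tolerance matrices.* For $\beta,\eta\in(0,1)$ and $i\in[J]$, put

$$b^i=\beta(e_i-\mathbf 1/J),\qquad t^i=\mathbf 1+\eta b^i,\qquad H^i=t^i(t^i)^\intercal+\eta^2I,\qquad\bar H=\mathbf 1\mathbf 1^\intercal+\eta^2I.$$

The vectors $t^i$ are positive. The $b^i$ are orthogonal to $\mathbf 1$ and sum to zero, and the vectors $\mathbf 1+b^i$ form a basis of $\mathbb R^J$. For every $u$,

$$\big|\,\|u\|_{H^i}-\|u\|_{\bar H}\big|\le\eta\,|u^\intercal b^i|\le\beta\|u\|_{\bar H}.$$

Thus any market whose tolerance matrices are positive multiples of the $H^i$ and $\bar H$ has $\kappa_k\le((1+\beta)/(1-\beta))^4$ for all $k$. Fix $\beta$ so small that this forces $\delta<\bar\delta$, whatever the value of $\eta$.

*Step 2: Demands at zero prices.* For a nonempty $E\subseteq[J]$, let $\chi_E(S)$ equal one if $S$ meets $E$ and zero otherwise. Write $t=t^i$, and let $t_E$ be $t$ with its coordinates outside $E$ set to zero.

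Consider the investor $(-t_E,H^i)$ at $P=0$. If $F=S\cap E$ is empty, the demand is $-t_E$. Otherwise (1) holds with $\lambda=t_F/(\|t_F\|^2+\eta^2)$, because $-t_E+H^i\lambda$ vanishes on $F$ and is positive outside $E$. Consequently, as $\eta\to0$,

$$z^{i,E}_S:=x_S(0;-t_E,H^i)-x_\emptyset(0;-t_E,H^i)=\chi_E(S)\,t^i+O(\eta^2).$$

*Step 3: A basis with positive coordinates.* Regard $z^{i,E}$ as an element of the space of arrays $(z_S)_{S\ne\emptyset}$, which has dimension $J(2^J-1)$. Let $\Psi$ be the linear map of $\mathbb R^J$ that fixes $\mathbf 1$ and multiplies its orthogonal complement by $1/\eta$. As $\eta\to0$,

$$\Psi z^{i,E}_S\to\chi_E(S)(\mathbf 1+b^i),\qquad\Psi\bar He_J\to\mathbf 1.$$

The functions $1-\chi_E$ are the indicators of $S\subseteq[J]\setminus E$. Together with the constant function, they form a system that is triangular with respect to inclusion. Since each $\chi_E$ vanishes at $\emptyset$, the $\chi_E$ form a basis of the functions on nonempty lists.

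The limit arrays $\chi_E(S)(\mathbf 1+b^i)$ therefore form a basis. Their sum is $(q_S\mathbf 1)_S$, where $q_S=J\sum_E\chi_E(S)$. By continuity, we can fix $\eta$ so small that the $z^{i,E}$ form a basis in which $(q_S\bar He_J)_S$ has strictly positive coordinates.

*Step 4: The prices.* Put $P_S=(\bar P_S,Lq_S)$. Fix $L$ so large that the array $L^{-1}\bar H(P_S-P_\emptyset)$ still has strictly positive coordinates.

By (2), the investor $(-t^i_E,\varepsilon H^i)$ demands $x_S(\varepsilon P_S;-t^i_E,H^i)$ under list $S$ at prices $P_S$. The change in this demand from $\emptyset$ to $S$ tends to $z^{i,E}_S$ as $\varepsilon\to0$. For small $\varepsilon$, a positive combination of these changes therefore equals $L^{-1}\bar H(P_S-P_\emptyset)$ for all $S$. Scale the $J(2^J-1)$ investors by the coefficients of this combination, and apply Lemma 2.1 with $H^0=\bar H/L$. □

An exponential number of investors is unavoidable. With $K$ investors, the price table is a semialgebraic function of $KJ(J+3)/2$ parameters. Almost every choice of the $\bar P_S$ therefore requires $KJ(J+3)/2\ge(J-1)2^J$. Near singularity is also unavoidable in general: by Corollary 3.1, $D_{jj}<0$ requires $R_j^2\ge1-\delta^2$.

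In Theorem 5.1, the last price is chosen by the construction. If disagreement is unrestricted, the whole table can be prescribed under a condition on only some of the prices.

**Theorem 5.2.** *Let $P_S\in\mathbb R^J$ be given for all $S\subseteq[J]$. Suppose that there are a nonempty set $M\subseteq[J]$ and a positive definite matrix $G$ indexed by $M$ with the following property. For every $S$ and $j\notin S$, the restriction $d$ of $P_{S+j}-P_S$ to $M$ is nonzero, and $(Gd)_j>0$ if $j\in M$. Then $(P_S)$ is the price table of a market with at most $J2^J$ investors.*

**Proof.** Let $V$ be the space of arrays $(z_S)_{S\subseteq[J]}$ of vectors in $\mathbb R^J$, modulo constant arrays. Consider the convex cone in $V$ generated by the arrays $(x_S(P_S;v,H))_S$. If it equals $V$, then by (2) and Carathéodory's theorem, at most $J(2^J-1)$ investors have total demand $c+P_S$ for some $c$. Lemma 2.1 with $H^0=I$ then finishes the proof.

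Otherwise there is a nonzero array $y$ with

$$\sum_Sy_S=0,\qquad\sum_Sy_S^\intercal x_S(P_S;v,H)\ge0\quad\text{for all }(v,H).\tag{5}$$

We show that (5) forces $y=0$.

*Step 1: Isolating one coordinate.* Fix $j$. We use two kinds of auxiliary prices:

- $Q_S=0$ for all $S$;
- $Q_S=P_{S,m}e_m$, where $m\ne j$ is an asset with $y_{S,m}=0$ for all $S$.

Let $Z$ be diagonal with $Z_{jj}=\varepsilon$ and all other diagonal entries $\varepsilon^2$, except that $Z_{mm}=1$ in the second case. Apply (5) to $(Zv,ZHZ)$, use (2), divide by $\varepsilon$, and let $\varepsilon\to0$. In both cases,

$$\sum_Sy_{S,j}\,x_S(Q_S;v,H)_j\ge0\quad\text{for all }(v,H).\tag{6}$$

Take an investor $(v',H')$ in the assets other than $j$, with mean $\mu'$ and with multiplier $\lambda_S$ under list $S\setminus\{j\}$ at prices $Q_S$. Extend $v'$ by a $j$th coordinate $c$. Border $H'$ by an arbitrary vector $b$ and a diagonal entry large enough to preserve positive definiteness. Put $f(S)=c+b^\intercal(\lambda_S-Q_S)$. The extended investor's demand for asset $j$ is

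$$f(S)\quad\text{if }j\notin S,\qquad\max\{f(S),0\}\quad\text{if }j\in S.\tag{7}$$

Indeed, (1) holds with $j$th multiplier zero unless $j\in S$ and $f(S)<0$. In that case, the optimum without constraint $j$ is infeasible, so the constraint binds.

Taking $c$ large and using both $b$ and $-b$ in (6), together with $\sum_Sy_{S,j}=0$, we obtain

$$\sum_Sy_{S,j}\,w_S=0,\qquad\text{where }w_S=\mu'-Q_S+\lambda_S.\tag{8}$$

*Step 2: Investors who detect a given set of bans.* Assume that $J\ge2$ and write $Q_S=q_Se_m$. In the first case, $q_S=0$ and $m\ne j$ is arbitrary. Let $E=\{i_1,\ldots,i_n\}\subseteq[J]\setminus\{j,m\}$, possibly empty, and let $i_0=m$ and $\sigma=\pm1$.

Let $H'$ be the symmetric matrix with diagonal entries $2$, entry $-\sigma$ at $(i_0,i_1)$ if $n\ge1$, entries $-1$ at $(i_r,i_{r+1})$ for $1\le r<n$, and zeros elsewhere. It is positive definite. Let $\mu'=\sigma Ae_m$ with $A>\max_S|q_S|$. Then $\mu'-Q_S=\sigma a_Se_m$, where $a_S=A-\sigma q_S>0$.

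If $\sigma=-1$ and $m\in S$, then (1) is solved by $w_S=0$. Otherwise, let $l\in\{0,\ldots,n\}$ be maximal with $i_1,\ldots,i_l\in S$. Then (1) is solved by

$$w_{S,m}=\sigma a_S,\qquad w_{S,i_r}=a_S\,\frac{l+1-r}{l+1}\quad(1\le r\le l),$$

with all other coordinates zero. To check this, note that the multipliers are positive exactly at $i_1,\ldots,i_l$. The holdings $H'w_S$ vanish everywhere except at $m$, where they have sign $\sigma$, and, if $l<n$, at $i_{l+1}\notin S$.

It follows that coordinate $i_n$ of $w_S$ is a fixed nonzero multiple of $a_Sh(S)$. Here $h$ is the indicator of $E\subseteq S$ when $\sigma=1$, and the indicator of "$E\subseteq S$ and $m\notin S$" when $\sigma=-1$. These indicators span all functions of $S\setminus\{j\}$. Since (8) holds for all large $A$, we conclude that for every $S\not\ni j$,

$$y_{S,j}+y_{S+j,j}=0,\qquad(q_{S+j}-q_S)\,y_{S+j,j}=0.\tag{9}$$

For $J=1$, the first equation is already contained in (5).

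*Step 3: Signs.* Using $Q_S=0$, we may write $\gamma_{S,j}=y_{S+j,j}=-y_{S,j}$ for every $j$ and $S\not\ni j$. Take $H'=I$ and $v'=-\mathbf 1$, so that $\lambda_S$ is the indicator vector of $S\setminus\{j\}$. Given $S_0\not\ni j$, choose $b$ and $c$ so that

$$f(S)=2\,\big|(S\setminus\{j\})\,\triangle\,S_0\big|-1.$$

This is negative only when $S\setminus\{j\}=S_0$. Hence (6) and (7) give $\gamma_{S_0,j}\ge0$.

*Step 4: Conclusion.* An investor whose $v$ has sufficiently large entries demands $v-HP_S$ under every list. Hence (5) gives

$$\sum_j\sum_{S\not\ni j}\gamma_{S,j}\,\big(H(P_{S+j}-P_S)\big)_j\le0\quad\text{for all }H\succ0.$$

Let $H$ tend to the matrix $G$ padded with zeros. The hypothesis then gives $\gamma_{S,j}=0$ for all $j\in M$.

For $j\notin M$, every $m\in M$ is now available in the second case of Step 1. By (9), $\gamma_{S,j}(P_{S+j,m}-P_{S,m})=0$ for all $m\in M$, and so $\gamma_{S,j}=0$. Thus $y=0$. □

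**Corollary 5.1.**

(a) *Suppose that, in a given table, the price of some asset $m$ rises whenever $m$ is added to a list and changes whenever another asset is added. Then the table occurs in some market, whatever the other prices are.*

(b) *For every $J\ge2$, there is a market in which every addition to any list strictly lowers the price of every risky asset.*

**Proof.** For (a), take $M=\{m\}$. For (b), let $P_S=P_\emptyset+\sum_{j\in S}d_j$, where all $d_j$ have negative entries and the first two coordinates of $d_1$ and $d_2$ are $(-1,-3)$ and $(-3,-1)$. Take $M=\{1,2\}$ and $G=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$. □

## 6. Numerical Examples

The first two examples have two investors, $\alpha^1=\alpha^2=1$ and $s=(1,1)^\intercal$. Their equilibria are given exactly in Table 1 and can be checked from (1). The second investor holds $s-x^1$.

Table 1. Prices and the first investor's holdings.

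| List | Example 1: $P_S$ | Example 1: $x^1$ | Example 2: $P_S$ | Example 2: $x^1$ |
|---|---|---|---|---|
| $\emptyset$ | $(7/6,\ 11/6)$ | $(5/3,\ -5/6)$ | $(5/2,\ 5/2)$ | $(3/2,\ -1/2)$ |
| $\{1\}$ | $(3/2,\ 3/2)$ | $(1,\ -1/2)$ | $(7/3,\ 11/6)$ | $(1,\ -1/6)$ |
| $\{2\}$ | $(3/4,\ 9/4)$ | $(5/4,\ 0)$ | $(11/6,\ 7/3)$ | $(7/6,\ 0)$ |
| $\{1,2\}$ | $(1,\ 2)$ | $(1,\ 0)$ | $(2,\ 2)$ | $(1,\ 0)$ |

**Example 1.** The market of Jarrow (1980), which is also Example 1 of Tong *et al.* (2017) apart from discounting, has $\mu^1=(2,1)^\intercal$, $\mu^2=(1,3)^\intercal$ and

$$\Sigma^1=\begin{pmatrix}1&1\\1&3\end{pmatrix},\qquad\Sigma^2=\begin{pmatrix}3&1\\1&1\end{pmatrix}.$$

Here $\delta^2+R_j^2=1/3+1/4<1$. The joint ban lowers the first price. By Corollary 3.1, however, no choice of expected payoffs could make a single-asset ban lower its own price.

**Example 2.** Let $\mu^1=\mu^2=(3,3)^\intercal$ and

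$$\Sigma^1=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad\Sigma^2=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad\text{so that}\qquad D=-\frac16\begin{pmatrix}1&4\\4&1\end{pmatrix}.$$

Now $\delta^2+R_j^2=4/5+4/9>1$, and either ban lowers both prices. The vector $(1,-1)^\intercal$ is a Miller portfolio. Exchanging the two columns of $D$ gives a negative definite matrix. It has the same signs as $D$, but by Theorem 3.2 no market produces it.

**Example 3.** Let $J=3$ and $D=C-aI$ with $a\ge0$, as in the proof of Theorem 4.1. The eigenvalues of $C+C^\intercal$ are $1,1,-2$, so Theorem 3.2 excludes $a\ge1/2$. Every $a<1/2$ is possible. For $a=1/4$ we get $\delta^*(D)=\sqrt{12/13}\approx0.96$. These nine price changes alone would show that some investor's covariance matrix is far from the consensus.

## 7. Conclusion

The mean–variance model with heterogeneous beliefs does restrict the effects of short-sale bans. For single-asset bans, condition (d) of Theorem 3.2 is its entire content, and Theorems 3.1 and 4.1 describe the disagreement about covariances that an admissible response requires. No restriction remains when one price is unobserved.

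For complete tables, we have given a necessary condition in Theorem 3.2 and a sufficient condition in Theorem 5.2. We have not found a condition that is both necessary and sufficient for all $J$ prices on all $2^J$ lists.
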